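\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{d_{TV}}
\newcommand{\KL}{D_{KL}}

\title{Mutual Information in Degenerate Markov Random Fields,\\ and a Threshold at Order Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

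\begin{abstract}
Hamilton, Koehler and Moitra proved that in a Markov random field with $r$-order interactions, dependence always shows up as mutual information among some $r$ nodes. Their bound deteriorates with the number of states and with the strength of the interactions. We ask what remains true when neither is bounded.

The answer depends on $r$. For $r\le 4$, the squared Hellinger distance of an $n$-node field from independence is at most $n^{O(1)}$ times the mutual information within sets of $r$ nodes. For every $r\ge5$ there are fields of order $r$ that are almost $r$-wise independent and almost maximally far from independent, although sets of $2r-4$ nodes always suffice. To detect the dependence of one given node on the rest, the right size is exactly $2r-2$, and the loss is polynomial in the degree. As an application, for $r\le4$ we test independence with the optimal dependence $K^{r/2}$ on the number of states, for interactions of any strength.
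\end{abstract}

\section{Introduction}

\subsection{Background}

A {\em Markov random field of order $r$} is a distribution on $n$ nodes, each with finitely many states, of the form
\[ P(x)=\exp\Big(\sum_{|S|\le r}\vartheta_S(x_S)\Big). \]
A general distribution can be $r$-wise independent without being independent. A field of order $r$ cannot, because it is the unique distribution of maximum entropy with its $r$-wise marginals \cite{Csiszar}.

Quantitative forms of this principle have been important in learning theory. Bresler \cite{Bresler} showed that each non-isolated node of a bounded degree Ising model has non-negligible mutual information with one of its neighbors, and he derived a greedy algorithm for learning the graph. Hamilton, Koehler and Moitra \cite{HKM} extended this to all orders and alphabets: the mutual information $I(X_u;X_I)$ is bounded below for some set $I$ of at most $r-1$ neighbors of $u$. They assume that the field is {\em non-degenerate}, and their bound tends to zero as the number of states $K$ or the largest potential $\beta$ grows.

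Some of this loss is harmless. Strong interactions can freeze a node, and then it has no information to share. But suppose we are told that the field is far from a product distribution. Neither this hypothesis nor the desired conclusion mentions $K$ or $\beta$, so one can ask:

\begin{quote}
If a Markov random field of order $r$ is far from independent, must some $r$ of its nodes have non-negligible mutual information, regardless of the number of states and the strength of the interactions?
\end{quote}

\noindent Such a bound would cover hard constraints and arbitrarily fine discretizations of continuous variables. We know of none in the literature, even for three nodes with pairwise interactions.

The usual way to pass from a field to its marginals is to write the symmetrized KL divergence as an inner product of potentials and marginals \cite{SW,DDK}, which costs a factor of $\beta$. Straszak and Vishnoi \cite{SV} proved that maximum entropy distributions are stable with no bound on the potentials, but their estimate depends on the dimension and facet complexity of the marginal polytope, and hence on $K$. Daskalakis and Pan \cite{DP} localized the Hellinger distance with no such parameters for Bayesian networks, which factor into conditional distributions. Gladkov, Kolesnikov and Zimin \cite{GKZ} studied distributions with prescribed $r$-wise marginals on arbitrary spaces. They showed that consistent marginals can be realized when their densities are {\em pointwise} close to constant. Small mutual information gives no pointwise control, and we will see that a rare set of exceptional states can dictate the entire distribution.

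\subsection{Our Techniques}

The proof in \cite{HKM} goes through a guessing game in which Bob sees a few nodes and makes a wager proportional to their clique potential. The parameter $\beta$ enters through the size of his wagers. We cap the wagers, which is harmless if the potentials have light tails. The danger is a doubling strategy: each large potential might be offset by a still larger one, over so many scales that the loss at the last scale is too rare to notice. Our main structural fact rules this out:

\begin{quote}
If a field of order $r$ is nearly independent on sets of $\max(r,2r-4)$ nodes, then its potentials, in a suitable normal form, have light tails.
\end{quote}

The canonical form of \cite{HKM} centers potentials at their means, and truncation destroys it. We use a median version, which survives both truncation and conditioning. We then argue by induction on $r$. If a rare assignment $x_F$ makes the potentials through it large, we condition on $x_F$ and obtain a problem of lower order. (Truncating one subset of the coordinates at a time is familiar from the theory of $U$-statistics \cite{GLZ}.)

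For the induction to work, a second rare assignment $x_G$ must not offset the first. We show that assignments to $r-1$ or $r$ nodes contribute with the wrong sign to do so. The reason is that once $r-1$ nodes are fixed, the potentials through them are additive in the other nodes, so they can all be made large at once. This leaves the case $|F|,|G|\le r-2$, where near independence on $F\cup G$ keeps the two assignments apart.

Two sets of $r-2$ nodes fit inside $r$ nodes precisely when $r\le4$. At order five we use two disjoint triples to carry out the doubling strategy.

\subsection{Our Results}

Let $h(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ be the squared Hellinger distance, and let $P^\otimes$ be the product of the one-node marginals of $P$. Throughout, $n,r\ge2$ and $C$ depends only on $r$. No statement below restricts the potentials.

\begin{theorem}\label{thm:main}
Let $k=\max(r,2r-4)$. Every Markov random field of order $r$ on $n$ nodes satisfies
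\[ \TV(P,P^\otimes)^2\le h(P,P^\otimes)\le n^{C}\sum_{u}\ \sum_{I\not\ni u,\ |I|\le k-1} I(X_u;X_I). \]
\end{theorem}

\noindent Thus the answer to our question is yes for $r\le4$. Theorem~\ref{thm:global} is more precise about which sets are needed; for pairwise fields they are just the edges. For every larger order the answer is no:

\begin{theorem}\label{thm:counter}
For every $r\ge5$ and $\epsilon>0$ there is a Markov random field of order $r$ on $n=\lfloor 6r/5\rfloor$ nodes such that $\TV(P,P^\otimes)\ge1-\epsilon$, and yet $I(X_u;X_I)\le\epsilon$ whenever $u\notin I$ and $|I|\le n-2$.
\end{theorem}

Next we consider a single node $u$, as in \cite{Bresler,HKM}. Let $\Gamma(u)$ be its set of neighbors and let $P_{\sim u}$ be the law of all the other nodes.

\begin{theorem}\label{thm:local}
If $u$ has degree at most $D$ in a Markov random field of order $r$, where $D\ge2$, then
\[ h(P,P_u\otimes P_{\sim u})\le D^{C}\sum_{J\subseteq\Gamma(u)\cup\{u\},\ |J|\le 2r-2}h(P_J,P_J^\otimes). \]
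The size $2r-2$ is optimal for every $r$: with $D=2r-2$, the left side can exceed $1/2$ while all terms with $|J|\le 2r-3$ are arbitrarily small.
\end{theorem}

\noindent For a pairwise field this says that if $u$ depends on the rest, then some pair in its closed neighborhood has non-negligible mutual information. The pair need not contain $u$. For this reason the theorem does not extend the greedy learning algorithm to degenerate fields.

Our bounds do give testing algorithms. For $r\le4$, independence can be tested with $\mathrm{poly}(n/\epsilon)\,K^{r/2}$ samples, and the exponent of $K$ is optimal (Theorem~\ref{thm:test}). They also have a consequence for arbitrary distributions. Every almost $4$-wise independent distribution has {\em exactly} the same $4$-wise marginals as an almost independent one, uniformly in the alphabet, and this is false with $5$ in place of $4$ (Corollary~\ref{cor:marg}).

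\begin{remark}
Two things are left open. We have not computed the exponent $C$. And the least set size that works for the whole field lies between $\lfloor6r/5\rfloor$ and $\max(r,2r-4)$, which determines it only for $r\le5$. (For $r\le 4$ the lower bound is a noisy parity, as in \cite{HKM}.)
\end{remark}

\section{Preliminaries}

\subsection{Markov Random Fields and Their Limits}

We write $\cH$ for a family of sets of nodes that is closed under taking subsets. A {\em field on $\cH$} is a distribution $P$ with $\log P=\sum_{S\in\cH}\vartheta_S(x_S)$. A {\em face} is an assignment $x_F$ to the nodes of some $F\in\cH$. Its size is $|F|$ and its subfaces are its restrictions. Logarithms are natural and $a\wedge b=\min(a,b)$.

Our inequalities are continuous in $P$, so they extend to limits of fields, including models with hard constraints. The following is standard \cite{Csiszar}.

\begin{claim}\label{claim:maxent}
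For every distribution $Q$, some limit of fields of order $r$ has the same $r$-wise marginals as $Q$.
\end{claim}
\begin{proof}
Let $U$ be uniform. For $s\in(0,1)$ let $P^s$ have maximum entropy among the distributions with the $r$-wise marginals of $(1-s)Q+sU$. There is a positive feasible point and entropy has infinite slope at zero, so $P^s$ is positive. By Lagrange multipliers it is a field of order $r$. Take a limit point as $s\to0$.
\end{proof}

\subsection{Hellinger Distance}

Recall that $\TV^2\le h\le2\TV$, that $h\le\KL$, and that $h$ is symmetric, convex and does not increase under taking marginals. By the chain rule,
\begin{equation}\label{eq:mi}
h(P_J,P_J^\otimes)\le\KL(P_J\|P_J^\otimes)\le\sum_{u\in J}I(X_u;X_{J\setminus u}).
\end{equation}

\begin{lemma}\label{lem:hel}
Let $\mu,\nu$ be positive distributions on a product space and $h=h(\nu,\mu)$.
\begin{itemize}\itemsep0pt
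\item[(a)] If $0\le\varphi\le1$ then $\E_\nu\varphi\le2\E_\mu\varphi+2h$.
\item[(b)] For every $\varphi$, $|\E_\nu\varphi-\E_\mu\varphi|^2\le 2h\,(\E_\nu\varphi^2+\E_\mu\varphi^2)$.
\item[(c)] For every set $F$ of coordinates, $\E_{x_F\sim\mu}\,h\big(\nu(\cdot|x_F),\mu(\cdot|x_F)\big)\le4h$.
\item[(d)] $\mu\{x:\nu(x)>2\mu(x)\}\le6h$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\nu\le2\mu+2(\sqrt\nu-\sqrt\mu)^2$, part (b) from Cauchy--Schwarz, and part (d) from $(\sqrt2-1)^2>1/6$. For (c), write $x=(f,y)$ with $f=x_F$. Then
\[ \sqrt{\mu(f)}\big(\sqrt{\nu(y|f)}-\sqrt{\mu(y|f)}\big)=\big(\sqrt{\nu(x)}-\sqrt{\mu(x)}\big)+\big(\sqrt{\mu(f)}-\sqrt{\nu(f)}\big)\sqrt{\nu(y|f)}, \]
and each term on the right has $\ell_2$ norm at most $\sqrt h$.
\end{proof}

\subsection{Asymptotic Conventions}

We will argue by contradiction along a sequence of examples. Each has at most $n$ nodes, where $n\ge2$ may or may not vary. The order is fixed and everything else is arbitrary. Inequalities are asserted from some point of the sequence onwards.

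We write $a\lesssim b$ if $a\le n^cb$ for some constant $c$, and $a\ll b$ if $a\le n^{-c}b$ for every constant $c$. We call $a$ {\em small} if $a\ll1$. When $n$ is fixed these mean $O(b)$, $o(b)$ and $o(1)$. Any fixed positive power of a small quantity is small, and $|\cH|\lesssim1$. If $a\ll b$, there is a small $\omega>0$ with $a/\omega\ll b$. If $a$ is not small, then $a\gtrsim1$ along a subsequence. All estimates below are uniform over the sets and faces that they involve.

\subsection{The Balanced Form}

Fix a positive product distribution $\mu=\bigotimes_i\mu_i$. Expectations without a subscript and the $L^2$ norm $\|\cdot\|$ refer to $\mu$.

\begin{definition}
A function $\theta_S(x_S)$ is {\em balanced} if there is a function $\sigma(x_S)\in[-1,1]$ with $\sigma\theta_S=|\theta_S|$ and $\E[\sigma\,|\,x_{S\setminus i}]=0$ for every $i\in S$.
\end{definition}

A function of one variable is balanced when zero is a median. The same $\sigma$ shows that a balanced function stays balanced if we multiply it by a positive number, clip it to $[-1,1]$, or fix some of its arguments.

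\begin{claim}\label{claim:bal}
Every sum $\sum_{S\in\cH}\theta_S(x_S)$ can be rewritten so that each term is balanced.
\end{claim}
\begin{proof}
Treat the sets in order of decreasing size. Among sums $\lambda$ of functions of proper subsets of $S$, choose one that minimizes $\E|\theta_S-\lambda|$. Replace $\theta_S$ by $\theta_S-\lambda$ and move $\lambda$ into the lower terms. At a minimum, some subgradient $\sigma$ of the $L^1$ norm is orthogonal to all such sums. This is the required $\sigma$.
\end{proof}

\subsection{No Cancellation for Balanced Potentials}

Let $\Pi_S\varphi=\sum_{G\subseteq S}(-1)^{|S\setminus G|}\E[\varphi|x_G]$ be the Efron--Stein projection. It is an orthogonal projection, and it kills any function that ignores some coordinate of $S$. The next lemma plays the role of the no cancellation lemma of \cite{HKM}.

\begin{lemma}\label{lem:nocancel}
If $L=\sum_{S\in\cH}\theta_S$ with balanced terms, then $\|\theta_S\|\lesssim\sum_{S'\in\cH,\,S'\supseteq S}\|\Pi_{S'}L\|$. In particular $\sum_S\|\theta_S\|^2\lesssim\|L\|^2$.
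\end{lemma}
\begin{proof}
For $F\subseteq S$ let $m_F=\E[\,|\theta_S|\,|\,x_F]$. Take the identity
\[ \theta_S=\Pi_S\theta_S-\sum_{G\subsetneq S}(-1)^{|S\setminus G|}\E[\theta_S|x_G], \]
multiply by $\sigma$, and condition on $x_F$. The term of $G$ vanishes if some $i\in S$ lies outside $F\cup G$, as we see by averaging over $x_i$. Otherwise it is at most $m_{F\cap G}$ in absolute value, and $F\cap G$ is a proper subset of $F$ that determines $G$. Hence
\[ m_F\le\E[\,|\Pi_S\theta_S|\,|\,x_F]+\sum_{F'\subsetneq F}m_{F'}. \]
Induction on $|F|$ gives $\|\theta_S\|=\|m_S\|\le c\,\|\Pi_S\theta_S\|$, where $c$ depends only on $|S|$. Finally $\Pi_S\theta_S=\Pi_SL-\sum_{S'\supsetneq S}\Pi_S\theta_{S'}$, and the lemma follows by downward induction on $|S|$.
\end{proof}

\section{The Guessing Game with Capped Wagers}\label{sec:game}

Our induction conditions on faces and discards potentials, so it leaves the class of Markov random fields. We retain only the sign of the log-likelihood ratio, which is rarely very positive under a product distribution and rarely very negative under the field.

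\begin{definition}
An {\em instance of order $d$} consists of a family $\cH$ of sets of size at most $d$, a positive product distribution $\mu$, a positive distribution $\nu_1$, and a function $L=\sum_{S\in\cH}\theta_S$ with balanced terms. We also write $\nu_0=\mu$. Its {\em test sets} and its {\em local distance} are
\[ \cJ=\cH\cup\{F\cup G: F,G\in\cH,\ |F|,|G|\le d-2\},\qquad \delta=\sum_{J\in\cJ}h(\nu_{1,J},\mu_J). \]
\end{definition}

We measure the potentials through a face by
\[ \rho(x_F)=\sum_{S\in\cH,\ S\supseteq F}\E[\theta_S^2\wedge1\,|\,x_F],\qquad N=\rho(\emptyset)=\sum_{S\in\cH}\E[\theta_S^2\wedge1]. \]
Since $\mu$ is a product, for all $F,G\in\cH$ we have
\begin{equation}\label{eq:rho}
\theta_G(x_G)^2\wedge1\le\rho(x_G),\qquad \E[\rho(x_G)\,|\,x_F]\le\rho(x_{F\cap G}).
\end{equation}
For $0<\eta\le1$, an {\em $\eta$-tilt} is a product distribution $\mu'$ with $\mu_i'\le\mu_i/\eta$ for all $i$. For such a tilt and $0<t<1$, Markov's inequality gives
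\begin{equation}\label{eq:tilt}
\mu'(|\theta_S|>t\,|\,x_F)\le\eta^{-d}t^{-2}\,\E[\theta_S^2\wedge1\,|\,x_F]\le\eta^{-d}t^{-2}\rho(x_{F\cap S}).
\end{equation}
Here conditioning on $x_F$ means fixing $x_F$ and drawing the other coordinates from $\mu'$. A face is {\em $\eta$-tame} if $\mu'(L>\eta\,|\,x_F)\le\eta$ for every $\eta$-tilt. It remains tame when $\eta$ increases. Put
\[ \err(\eta)=\delta+\nu_1(L<-\eta)+\sum_{F\in\cH}\mu(x_F\text{ is not $\eta$-tame}). \]
This section proves two statements about sequences of instances of order $d$.

\begin{proposition}\label{prop:A}
If $\eta$ and $\err(\eta)$ are small, then $N$ is small.
\end{proposition}

\begin{proposition}[Light tails]\label{prop:B}
If $\eta$ and $N>0$ are small and $\err(\eta)\ll N$, then there is a small $\tau$ with $\sum_{F\in\cH}\mu(\rho(x_F)>\tau)\ll N$.
\end{proposition}

Markov's inequality alone bounds the last sum by $|\cH|N/\tau$, so the content of Proposition~\ref{prop:B} is that large potentials account for a negligible part of $N$. Both statements are immediate for $d=0$, where $L$ is a constant and $\err(\eta)<1$ forces $|L|\le\eta$. In Section~\ref{sec:bob} we deduce Proposition~\ref{prop:A} from Proposition~\ref{prop:B} at the same order. In Section~\ref{sec:link} we deduce Proposition~\ref{prop:B} from Proposition~\ref{prop:A} at lower orders.

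\subsection{Bob's Strategy}\label{sec:bob}

Consider the following variant of the game in \cite{HKM}.

\begin{center}\rule{15cm}{0.4pt}\end{center}
\begin{enumerate}\itemsep0pt
\item Alice draws a fair bit $b$, a configuration $X\sim\nu_b$, and a uniformly random $S\in\cH$.
\item She shows Bob $S$ and $X_S$, and he chooses a wager $w\in[-1,1]$.
\item Bob receives $w$ if $b=1$ and $-w$ if $b=0$.
\end{enumerate}
\begin{center}\rule{15cm}{0.4pt}\end{center}

Bob wagers $w_S$, which is $\theta_S$ clipped to $[-1,1]$. His expected payoff is proportional to $\E_{\nu_1}W-\E_{\nu_0}W$, where $W=\sum_Sw_S$. Note that $|W|\le|\cH|$ and $\sum_S\|w_S\|^2=N$. Let $\cC$ be the event that no term is clipped, so that $W=L$ on $\cC$.

\begin{lemma}\label{lem:game}
Suppose that the hypotheses and the conclusion of Proposition~\ref{prop:B} hold. Then
\[ \Big|\sum_{x\in\cC}L\,(\nu_1-\nu_0)\Big|\ll N\qquad\text{and}\qquad\sum_{x\in\cC}L^2\,(\nu_1+\nu_0)\gtrsim N. \]
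\end{lemma}
\begin{proof}
If $|\theta_S|>1$ then $\rho(x_S)\ge1$. So $\sum_S\mu(|\theta_S|>1)\ll N$, and by Lemma~\ref{lem:hel}(a) the complement of $\cC$ has probability $\ll N$ under both $\nu_b$. It therefore suffices to prove both estimates for $W$ on the whole space. Lemma~\ref{lem:hel}(a,b), applied to each $w_S$, gives
\[ |\E_{\nu_1}W-\E_{\nu_0}W|\lesssim\sqrt{\delta(N+\delta)}\ll N. \]
The $w_S$ are balanced and $\nu_0=\mu$, so Lemma~\ref{lem:nocancel} gives
\begin{equation}\label{eq:second}
\E_{\nu_1}W^2+\E_{\nu_0}W^2\gtrsim N.
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Suppose not, and pass to a subsequence with $N\gtrsim1$. Let $\epsilon=\max(\eta,\err(\eta))$. Dividing all the $\theta_S$ by $M\ge1$ does not increase $\err(\eta)$, and $N$ decreases continuously to zero as $M$ grows. So we can rescale to get $N=\sqrt\epsilon$. Now $\epsilon\ll N\ll1$, so Proposition~\ref{prop:B} and Lemma~\ref{lem:game} apply.

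We have $\nu_1(L<-\eta)\le\epsilon$. We also have $\nu_0(L>\eta)\le\epsilon$, since $\err(\eta)<1$ forces the empty face to be tame. Hence
\[ \sum_{\cC}L\,(\nu_1-\nu_0)\ge\sum_{\cC}|L|\,(\nu_1+\nu_0)-4\epsilon-4|\cH|\epsilon. \]
On $\cC$ we have $|L|\ge L^2/|\cH|$. By Lemma~\ref{lem:game} the right side is $\gtrsim N$ and the left side is $\ll N$, a contradiction.
\end{proof}

\subsection{The Sign of the Top Two Orders}

Here we show that the potentials of orders $d-1$ and $d$ almost never have a large positive sum, unless some smaller face is responsible.

\begin{lemma}\label{lem:sign}
Let $d\ge1$, let $\eta$ and $\tau$ be small, and suppose $\err(\eta)\ll N$. There are a small $\kappa$ and an event $\cB$ with $\nu_1(\cB)\ll N$ such that the following holds for all $x\notin\cB$. If $\cA\subseteq\cH$ is closed under taking subsets, and $\rho(x_G)\le\tau$ for every $G\in\cA$ with $|G|\le d-2$, then $\sum_{S\in\cA}\theta_S(x_S)\le\kappa$.
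\end{lemma}
\begin{proof}
Let $t=\max(\eta,\tau)^{1/(4d+3)}$. Call a face {\em isolated} if all its subfaces of size at most $d-2$ have $\rho\le\tau$. Call a face {\em hot} if it is isolated, has size $d-1$, and has $\rho\ge t^3$. For each $G$ we have $\mu(x_G\text{ is hot})\le N/t^3$. We describe four kinds of bad faces, each of total $\mu$-mass $\ll N$.

\smallskip
{\em (1) Faces of size $d$ with two hot subfaces $x_G$ and $x_{G'}$.} Here $|G\cap G'|=d-2$. By \eqref{eq:rho}, given a hot $x_G$, the face $x_{G'}$ is hot with probability at most $\tau/t^3$. The mass is therefore $\lesssim N\tau/t^6\le tN$.

\smallskip
{\em (2) Isolated faces $x_S$ of size $d$ with no hot subface and with $\theta_S(x_S)>\sqrt t$.} Every proper subface has $\rho\le t^3$. By \eqref{eq:tilt} for $\mu$ itself, given $x_S$, each other term exceeds $t$ in absolute value with probability at most $t$. So with probability at least $1/2$ we have $L\ge\sqrt t-|\cH|t>\eta$. Such a face is not $\eta$-tame, so the mass is at most $\err(\eta)$.

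\smallskip
{\em (3) Hot faces that are not $\eta$-tame.} Again the mass is at most $\err(\eta)$.

\smallskip
For a hot face $x_G$ and each $i\notin G$ with $G\cup i\in\cH$, let $q_i=q_i(x_G)$ be the largest number with
\[ \mu_i\big(\theta_{G\cup i}(x_G,\cdot)\ge q_i\big)\ge t^4. \]
Zero is a median of this function of $x_i$, so $q_i\ge0$.

\smallskip
{\em (4) Faces $(x_G,x_i)$ with $x_G$ hot and $\theta_{G\cup i}(x_G,x_i)>q_i$.} The mass is $\lesssim t^4\cdot N/t^3=tN$.

\smallskip
Let $\cB$ be the event that $x$ contains a bad face. By Lemma~\ref{lem:hel}(a), $\nu_1(\cB)\ll N$.

We claim that every hot, $\eta$-tame face satisfies
\begin{equation}\label{eq:additive}
\theta_G(x_G)+\sum_iq_i\le\sqrt t.
\end{equation}
Let $\mu_i'$ be $\mu_i$ conditioned on $\theta_{G\cup i}(x_G,\cdot)\ge q_i$, and leave the remaining coordinates unchanged. This is a $t^4$-tilt, and hence an $\eta$-tilt. Under it, the terms with $S\supseteq G$ always sum to at least the left side of \eqref{eq:additive}. Any other $S$ has $|S\cap G|\le d-2$. By \eqref{eq:tilt}, its term exceeds $t$ in absolute value with probability at most $t^{-4d-2}\tau\le t$. So with probability at least $1/2$ we have $L\ge\theta_G+\sum_iq_i-|\cH|t$. By tameness this lower bound is at most $\eta$, which proves \eqref{eq:additive}.

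Now let $x\notin\cB$ and $\cA$ be as in the statement. Every $x_S$ with $S\in\cA$ is isolated. Group each $G\in\cA$ for which $x_G$ is hot with its supersets in $\cA$. By (1) these groups are disjoint. By (3), (4), \eqref{eq:additive} and $q_i\ge0$, each group sums to at most $\sqrt t$. An ungrouped term of size $d$ is at most $\sqrt t$ by (2). A smaller ungrouped term has $\rho\le t^3$, so it too is at most $\sqrt t$. Take $\kappa=|\cH|\sqrt t$.
\end{proof}

\subsection{Conditioning on a Face}\label{sec:link}

The {\em link} of a face $x_F$ is the following instance of order $d-|F|$ on the nodes outside $F$. Its family is $\{S\setminus F:F\subseteq S\in\cH\}$, its distributions are $\mu(\cdot|x_F)$ and $\nu_1(\cdot|x_F)$, and its function is
\[ L'=\sum_{S\supseteq F}\theta_S(x_F,\cdot)=L-\sum_{S\in\cA}\theta_S,\qquad\text{where }\cA=\{S\in\cH:S\not\supseteq F\}. \]
The terms of $L'$ are balanced, and the parameter $N$ of the link is $\rho(x_F)$. If $J$ is a test set of the link then $J\cup F\in\cJ$. The family $\cA$ is closed under taking subsets.

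\begin{proof}[Proof of Proposition~\ref{prop:B}]
We show by induction on $j$ that the conclusion holds when the sum is restricted to $|F|\le j$. For $j=0$ take $\tau=N$. Let $1\le j\le d$, and suppose that a small $\tau\ge\eta$ works for all $|F|<j$.

Apply Lemma~\ref{lem:sign} with $\sqrt\tau$ in place of $\tau$ to get $\kappa$ and $\cB$. Let
\[ \cB_1=\cB\cup\{L<-\eta\}\cup\{\rho(x_G)>\tau\text{ for some }G\in\cH\text{ with }|G|<j\}. \]
By Lemma~\ref{lem:hel}(a), $\nu_1(\cB_1)\ll N$. Choose a small $\omega$ with $(\nu_1(\cB_1)+\err(\eta))/\omega\ll N$. Call a face $x_F$ of size $j$ {\em typical} if
\begin{itemize}\itemsep0pt
\item[(i)] $\rho(x_G)\le\tau$ for every $G\subsetneq F$;
\item[(ii)] $\nu_1(\cB_1\,|\,x_F)\le\omega$;
\item[(iii)] $\sum_{F\subseteq J\in\cJ}h\big(\nu_{1,J}(\cdot|x_F),\mu_J(\cdot|x_F)\big)\le\omega$;
\item[(iv)] $\sum_{F\subseteq S\in\cH}\mu(x_S\text{ is not $\eta$-tame}\,|\,x_F)\le\omega$.
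\end{itemize}
The other faces of size $j$ have total $\mu$-mass $\ll N$. For (i) this is the induction hypothesis. For the rest it is Markov's inequality, together with Lemma~\ref{lem:hel}(a) for (ii) and Lemma~\ref{lem:hel}(c) for (iii).

It remains to show that the largest value of $\rho$ on a typical face is small. In each instance of the sequence choose a typical face $x_F$ that attains it. We check that the links of these faces satisfy the hypotheses of Proposition~\ref{prop:A}. Their local distance is at most $\omega$ by (iii).

\smallskip
{\em The lower tail.} We claim that, except with small $\nu_1(\cdot|x_F)$-probability, $\rho(x_G)\le\sqrt\tau$ for all $G\in\cA$ with $|G|\le d-2$. If $j\ge d-1$ this follows from (ii), because $|G|<j$. If $j\le d-2$, then \eqref{eq:rho} and (i) give
\[ \mu(\rho(x_G)>\sqrt\tau\,|\,x_F)\le\sqrt\tau. \]
In this case $F\cup G$ is a test set. So by (iii) and Lemma~\ref{lem:hel}(a), the same event has $\nu_1(\cdot|x_F)$-probability at most $2\sqrt\tau+2\omega$. This proves the claim. Now Lemma~\ref{lem:sign} and (ii) show that $L'\ge-\eta-\kappa$, except with small $\nu_1(\cdot|x_F)$-probability.

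\smallskip
{\em Tameness.} For $F\subseteq S\in\cH$ let $e(x_S)=\sum_{A\in\cA}\E[\theta_A^2\wedge1\,|\,x_S]$. By \eqref{eq:rho} and (i), $\E[e(x_S)|x_F]\le|\cH|\tau$. Together with (iv), this shows that $x_S$ is $\eta$-tame and $e(x_S)\le\sqrt\tau$, except with small $\mu(\cdot|x_F)$-probability. Fix such an $x_S$, and define $\xi\ge\eta$ by $\xi^{d+3}=\sqrt\tau$. For any $\xi$-tilt, \eqref{eq:tilt} gives
\[ \mu'(L'>\eta+|\cH|\xi\,|\,x_S)\le\mu'(L>\eta\,|\,x_S)+\sum_{A\in\cA}\mu'(|\theta_A|>\xi\,|\,x_S)\le\eta+\xi. \]
So $x_{S\setminus F}$ is $\eta'$-tame in the link, where $\eta'=\eta+\kappa+|\cH|\xi$.

\smallskip
Thus $\eta'$ is small, and so is $\err(\eta')$ for the link. The link has order $d-j<d$, so Proposition~\ref{prop:A} shows that $\rho(x_F)$ is small.
\end{proof}

\section{Implications for Mutual Information}

\subsection{Dependence in the Whole Field}

\begin{theorem}\label{thm:global}
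Let $\cH$ contain all singletons and consist of sets of size at most $r$. For every field $P$ on $\cH$ and every product distribution $\mu$,
\[ h(P,\mu)\le n^C\sum_{J\in\cJ}h(P_J,\mu_J), \]
where $\cJ$ consists of the members of $\cH$ and the unions of two members of size at most $r-2$.
\end{theorem}
\begin{proof}
By continuity we may assume that $\mu$ is positive. Put $\nu_1=P$ and $\nu_0=\mu$. If no $C$ works, there is a sequence of examples with $h(\nu_1,\nu_0)>0$ and $\delta\ll h(\nu_1,\nu_0)$. By Claim~\ref{claim:bal}, write
\[ \Lambda=\log(\nu_1/\nu_0)=\sum_{S\in\cH}\vartheta_S \]
with balanced terms. Let $N(M)=\sum_S\E[(\vartheta_S/M)^2\wedge1]$.

\smallskip
{\em Choosing the scale.} Where all $|\vartheta_S|\le1/|\cH|$ we have $|\Lambda|\le1$, and so
\[ (\sqrt{\nu_1}-\sqrt{\nu_0})^2\le\Lambda^2\nu_0\le|\cH|\sum_S(\vartheta_S^2\wedge1)\,\nu_0. \]
Elsewhere $(\sqrt{\nu_1}-\sqrt{\nu_0})^2\le\nu_1+\nu_0\le|\cH|^2\sum_S(\vartheta_S^2\wedge1)(\nu_1+\nu_0)$. Summing and using Lemma~\ref{lem:hel}(a) gives $h(\nu_1,\nu_0)\lesssim N(1)+\delta$. Therefore $\delta\ll N(1)\lesssim1$.

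Choose $\lambda$ with $1/\lambda$ small and $\lambda^2\delta\ll N(1)$. Let $M$ be the least number with $M\ge\lambda$ and $N(M)\le1/\lambda$. Consider the instance of order $r$ with $L=\Lambda/M$, and put $\eta=M^{-1/2}$. Then $\eta$ and $N=N(M)$ are small. Moreover $N$ equals either $1/\lambda$ or $N(\lambda)\ge N(1)/\lambda^2$. In both cases $\delta\ll N$.

\smallskip
{\em The tails.} On $\{L<-\eta\}$ we have $\nu_1\le e^{-\sqrt M}\nu_0$, and on $\{L>\eta\}$ we have $\nu_0\le e^{-\sqrt M}\nu_1$. Markov's inequality and Lemma~\ref{lem:hel}(a) give $\nu_b(|L|>\eta)\lesssim M(N+\delta)$. Hence
\begin{equation}\label{eq:tails}
\nu_1(L<-\eta)+\nu_0(L>\eta)\lesssim Me^{-\sqrt M}N\ll N.
\end{equation}

{\em Tameness.} If $P(x_F)\le2\mu(x_F)$ then $\E[e^\Lambda|x_F]\le2$. For every $\eta$-tilt we then have
\[ \mu'(L>\eta\,|\,x_F)\le2M^{n/2}e^{-\sqrt M}\le\eta, \]
because $M$ exceeds every fixed power of $n$. By Lemma~\ref{lem:hel}(d), the remaining faces have total mass at most $6\delta$.

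\smallskip
Thus $\err(\eta)\ll N$, so Proposition~\ref{prop:B} and Lemma~\ref{lem:game} apply. But on $\cC$ we have $|L|\le|\cH|$, and therefore
\[ L\,(\nu_1-\nu_0)=L\tanh(ML/2)\,(\nu_1+\nu_0)\gtrsim L^2\,(\nu_1+\nu_0). \]
So the two estimates of Lemma~\ref{lem:game} contradict each other.
\end{proof}

Theorem~\ref{thm:main} follows by taking $\mu=P^\otimes$ and using \eqref{eq:mi}. Conditioning on $X_S$ gives another field of order $r$. Since the inequality is linear, we can average it over $X_S$ and get
\[ \E_{X_S}\,h\big(P(\cdot|X_S),P(\cdot|X_S)^\otimes\big)\le n^C\sum_u\ \sum_{I\not\ni u,\ |I|\le k-1}I(X_u;X_I\,|\,X_S). \]

\begin{remark}
The left side cannot be replaced by a KL divergence. Let three nodes all take a special state with probability $1-p$, and otherwise be uniform on the non-negative integer solutions of $a+b+c=T$. This is a limit of pairwise fields, by penalizing $(a+b+c-T)^2$. Each pair has mutual information $O(p\log(1/p))$ as $p\to0$, uniformly in $T$. However $\KL(P\|P^\otimes)\ge p\log(T/2)$.
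\end{remark}

\subsection{Extension to a Single Node}

The neighbors of $u$ need not form a field of low order, so Theorem~\ref{thm:global} does not apply to them. As in \cite{HKM}, we instead let Bob compare $X_u$ with an independent copy. Neither of his two hypotheses is now a product distribution, and we need a symmetric kind of instance.

\begin{definition}
A {\em two-sided instance of order $d$} has $\cH$, $\mu$ and $L$ as before, and two positive distributions $\nu_0,\nu_1$. The sets of size $d$ in $\cH$ are called {\em top} sets. Each top set carries one label $b\in\{0,1\}$, and each smaller set carries both. If both labels occur on top sets, we require nodes $u_0,u_1$ such that, for each $b$:
\begin{itemize}\itemsep0pt
\item a top set has label $b$ if and only if it contains $u_b$;
\item under $\nu_b$, the node $u_b$ has law $\mu_{u_b}$ and is independent of all other nodes.
\end{itemize}
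Let $\cJ_b$ consist of the members of $\cH$ and the unions of two members with label $b$. Put
\[ \delta=\sum_b\sum_{J\in\cJ_b}h(\nu_{b,J},\mu_J),\qquad\err(\eta)=\delta+\nu_1(L<-\eta)+\nu_0(L>\eta). \]
\end{definition}

To form a link we condition both $\nu_b$ and keep the labels. The result is again a two-sided instance: if both labels occur on top sets containing $F$, then $u_0,u_1\notin F$.

\begin{lemma}\label{lem:two}
Propositions~\ref{prop:A} and~\ref{prop:B} and Lemma~\ref{lem:game} hold for two-sided instances.
\end{lemma}
\begin{proof}
We run the same induction on $d$. The base case and the deduction of Proposition~\ref{prop:A} are unchanged, since $\nu_0(L>\eta)$ is now part of $\err(\eta)$. Three steps need new proofs: the estimate \eqref{eq:second}, Lemma~\ref{lem:sign}, and the check on links.

\smallskip
{\em Step 1: the estimate \eqref{eq:second}.} Suppose $U=\sum_Sg_S(x_S)$ is a sum over sets with label $b$, where $|g_S|\le2$ and $\|g_S\|^2\le N$. Lemma~\ref{lem:hel}(a,b), applied to each product $g_Sg_{S'}$, gives
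\begin{equation}\label{eq:transfer}
\big|\E_{\nu_b}U^2-\|U\|^2\big|\lesssim\sqrt{\delta N}.
\end{equation}
If all top sets have the same label $b$, take $U=W$ and use Lemma~\ref{lem:nocancel}.

Otherwise let $R=\E_{\nu_0}W^2+\E_{\nu_1}W^2+\sqrt{\delta N}$. For each $b$, let $U$ be $W$ minus its average over $x_{u_b}$. This involves only sets containing $u_b$, all of which have label $b$. The independence of $u_b$ gives $\E_{\nu_b}U^2\le\E_{\nu_b}W^2$, so $\|U\|^2\lesssim R$ by \eqref{eq:transfer}. Since $\Pi_SU=\Pi_SW$ whenever $u_b\in S$, Lemma~\ref{lem:nocancel} gives $\|w_S\|^2\lesssim R$ for every such $S$.

Let $W_*$ be the sum of the terms containing neither $u_0$ nor $u_1$. The triangle inequality and Lemma~\ref{lem:hel}(a) give $\E_{\nu_0}W_*^2\lesssim R$. By \eqref{eq:transfer} and Lemma~\ref{lem:nocancel}, these terms also have $\|w_S\|^2\lesssim R$. So $N\lesssim R$, and \eqref{eq:second} follows because $\sqrt{\delta N}\ll N$.

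\smallskip
{\em Step 2: the sign of the top terms.} Let $\tau\ge\eta$ be small and define $t$ by $t^7=\sqrt\tau$. For a top set $S$ with label $0$, let $B_S$ be the set of faces $x_S$ such that $\theta_S(x_S)>t$ and every proper subface has $\rho\le t^7$. We claim that $\mu(B_S)\ll N$.

If $x_S\in B_S$, then either $L>\eta$ or some other term has $|\theta_A|>t^2$. If $A$ has label $0$, then by \eqref{eq:rho}
\[ \mu(x_S\in B_S,\ |\theta_A|>t^2)\le(N/t^2)(t^7/t^4)=tN. \]
Since $S\cup A\in\cJ_0$, the $\nu_0$-probability of this event is also $\ll N$. Otherwise $A$ is a top set with label $1$, and $u_0\in S\setminus A$. Given all nodes but $u_0$, the $\nu_0$-probability that $x_S\in B_S$ is at most $t^7/t^2$. So
\[ \nu_0(x_S\in B_S,\ |\theta_A|>t^2)\le t^5(2N/t^4+2\delta)\ll N. \]
Hence $\nu_0(B_S)\ll N$. By Lemma~\ref{lem:hel}(a) the same holds under $\mu$, and then under $\nu_1$.

\smallskip
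{\em Step 3: links.} Follow the proof of Proposition~\ref{prop:B}, taking $\cB$ to be the event that $x_S\in B_S$ for some top set $S$ with label $0$. Define $\cB_1$ from $\cB$ as before. Define $\cB_0$ in the same way after exchanging the indices $0$ and $1$ and negating $L$. Choose $\omega$ to suit both events. Call $x_F$ typical if (i) holds and (ii), (iii) hold for both triples $(\nu_b,\cB_b,\cJ_b)$. As before, the other faces of size $j$ have mass $\ll N$, and the link of a typical face has small local distance.

By symmetry it suffices to show that every $A\in\cA$ has $\theta_A\le t$, except with small $\nu_1(\cdot|x_F)$-probability. First, except with small probability, all $G\in\cA$ with $|G|\le d-1$ have $\rho(x_G)\le t^7$. For $j=d$ this follows from (ii). For $j<d$ it follows from \eqref{eq:rho}, (i) and (iii), since $F\cup G\in\cJ_1$. This handles the terms that are not top. By (ii) it also handles the top terms with label $0$.

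Now let $A\in\cA$ be a top set with label $1$. If $F$ has label $1$, then $F\cup A\in\cJ_1$, and (iii) transfers the bound $\mu(|\theta_A|>t\,|\,x_F)\le\tau/t^2$ to $\nu_1$. Otherwise $F$ is a top set with label $0$, so $u_1\in A\setminus F$. The independence of $u_1$ then gives
\[ \nu_1\big(|\theta_A|>t,\ \rho(x_{A\setminus u_1})\le t^7\ \big|\ x_F\big)\le t^5. \]
Thus the link has small $\err(\eta+|\cH|t)$, and Proposition~\ref{prop:A} at lower order shows that $\rho(x_F)$ is small.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:local}]
Write $\Gamma=\Gamma(u)$. Take the nodes $\Gamma\cup\{u_0,u_1\}$, where $u_0,u_1$ are copies of $u$, and let $n=D+2$. Under $\nu_b$, let $(x_\Gamma,x_{u_{1-b}})$ have the law of $(X_\Gamma,X_u)$ and let $x_{u_b}\sim P_u$ be independent. Let $\mu$ be the product of the one-node marginals. Let $\cH$ consist of the sets $I$, $I\cup u_0$ and $I\cup u_1$ with $I\subseteq\Gamma$ and $|I|\le r-1$. Label each set of size $r$ by the copy of $u$ that it contains. In
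\[ \Lambda=\log\frac{\nu_1}{\nu_0}=\log\frac{P(X_u=x_{u_0}\,|\,x_\Gamma)}{P_u(x_{u_0})}-\log\frac{P(X_u=x_{u_1}\,|\,x_\Gamma)}{P_u(x_{u_1})} \]
the normalizing constants of the conditional laws cancel, so $\Lambda$ is a sum over $\cH$.

The proof of Theorem~\ref{thm:global} now applies to this two-sided instance of order $r$, using Lemma~\ref{lem:two}. Its paragraph on tameness is not needed, since \eqref{eq:tails} and $\delta\ll N$ already give $\err(\eta)\ll N$. We obtain $h(\nu_1,\nu_0)\le n^{C}\delta$.

If $J\in\cJ_b$ then $|J\setminus u_b|\le2r-2$, and deleting the independent node $u_b$ does not change $h(\nu_{b,J},\mu_J)$. So $\delta$ is at most four times the sum in the theorem. Finally, for independent $a,a'\sim P_u$, convexity and the Markov property give
\[ h(\nu_1,\nu_0)=\E_{a,a'}\,h\big(P_\Gamma(\cdot|X_u=a),P_\Gamma(\cdot|X_u=a')\big)\ge\E_a\,h\big(P_\Gamma(\cdot|X_u=a),P_\Gamma\big)=h(P,P_u\otimes P_{\sim u}). \]
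Since $D\geq 2$, the factor $4(D+2)^C$ is at most a fixed power of $D$.
\end{proof}

\section{Counterexamples}

In this section $T$ is a large integer, and $[z]\in\{0,\dots,T-1\}$ is the residue of $z$ modulo $T$. Let $U$ denote the uniform distribution. For $u\in J$, both $I(X_u;X_{J\setminus u})$ and $h(P_J,P_J^\otimes)$ are at most $\KL(P_J\|U_J)$.

\subsection{A Single Node}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:local}]
Let $X_u\in\{\pm1\}$, and let the nodes $a_1,\dots,a_{r-1}$, $b_1,\dots,b_{r-1}$, $y$ and $z$ take values in $\{0,\dots,T-1\}$. Write $a=[\sum_i a_i]$ and $b=[\sum_i b_i]$. Up to a constant, let $\log P$ be $\beta$ times
\[ x_u(b-a)-2T\big(\one_{y\ne a}+\one_{z\ne b}+\one_{|z-y|\ne1}\big). \]
This field has order $r$, and the neighbors of $u$ are the $2r-2$ nodes $a_i,b_i$. As $\beta\to\infty$ it converges to the uniform distribution on the configurations with $y=a$, $z=b$ and $x_u=b-a$.

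In the limit $X_u$ is a fair sign determined by its neighbors, so $h(P,P_u\otimes P_{\sim u})=2-\sqrt2>1/2$. The pair $(X_u,a)$ is uniform on $2(T-1)$ of its $2T$ values, and so is $(X_u,b)$. If $J\subseteq\Gamma(u)\cup\{u\}$ omits a neighbor, the other summands in that neighbor's block are uniform and independent of the rest of $J$. So $\KL(P_J\|U_J)\le\log\frac T{T-1}$. This covers every $J$ with $|J|\le2r-3$.
\end{proof}

In particular, all the quantities $I(X_u;X_I)$ with $I\subseteq\Gamma(u)$ and $|I|\le r-1$ are $O(1/T)$ here. So the bound of \cite{HKM} for a given node cannot be freed of its parameters as it stands.

\subsection{Order Five}

In the last example, the extra nodes $y$ and $z$ forced the two sums to be adjacent, and they gave the dependence away. We now force the same relation without them.

For $A=(a_1,a_2,a_3)\in\{0,\dots,T-1\}^3$, define its {\em level} $\ell(A)=[a_1+a_2+a_3]$ and its {\em carry} $c(A)=\one_{a_1+a_2\ge T}$. Let $P$ be uniform on the set $Z$ of pairs of triples $(A,B)$ with
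\[ \ell(B)-\ell(A)=\begin{cases}+1&\text{if }c(A)=c(B),\\ -1&\text{if }c(A)\ne c(B).\end{cases} \]
This is an equation between integers, so levels do not wrap around. A point of $Z$ is specified by $a_1,a_2,b_1,b_2$ and the lower of the two levels. Hence $|Z|=(T-1)T^4$, which is less than a $1/T$ fraction of the space.

\begin{lemma}\label{lem:near}
For every set $J$ of five coordinates, $P_J\le4U_J$ and $\KL(P_J\|U_J)\le7/(T-1)$.
\end{lemma}
\begin{proof}
Say the missing coordinate belongs to $B$; the other case is the same. Let $m$ be the number of ways to complete $x_J$ to a point of $Z$, so that $P_J/U_J=mT/(T-1)$. There are at most two candidates, namely those giving $\ell(B)=\ell(A)\pm1$. This proves the first bound.

The two candidates differ by $2$ modulo $T$, and both can be valid only if they give different carries. This cannot happen if $b_3$ is missing. Suppose that $b_1$ is missing, the case of $b_2$ being symmetric, and fix $A$ and $b_2$. As $b_3$ varies, each candidate runs once around the cycle $\mathbb Z_T$, along which the carry changes at most twice. So $m=2$ for at most four values of $b_3$. Therefore $P_J(m=2)\le8/(T-1)$, and
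\[ \KL(P_J\|U_J)=\log\frac T{T-1}+P_J(m=2)\log2\le\frac7{T-1}.\qedhere \]
\end{proof}

The pairwise marginals of three variables determine the mean of $(f_1(x_1)+f_2(x_2)+f_3(x_3))^2$, and so they can confine a distribution to a surface \cite[Remark 2.10]{GKZ}. We use this observation once per level, in the manner of facial reduction \cite{BW}.

\begin{lemma}\label{lem:unique}
$P$ is the only distribution with its five-wise marginals.
\end{lemma}
\begin{proof}
For a level $s$ and a bit $c$ let
\[ g_{s,c}(B)=\big(b_1+b_2-cT-[s-b_3]\big)^2. \]
This is non-negative, it is a sum of functions of two coordinates, and it vanishes exactly when $\ell(B)=s$ and $c(B)=c$.

Let $Q$ have the same five-wise marginals as $P$. Let $P^{(s)}$ and $Q^{(s)}$ be the unnormalized restrictions of $P$ and $Q$ to the set where both levels are at least $s$. We show by induction on $s$ that $P=Q$ outside this set. There is nothing to prove for $s=0$.

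Suppose it holds for some $s\le T-2$. Then $P^{(s)}$ and $Q^{(s)}$ have the same five-wise marginals. The function
\[ \one_{\ell(A)=s}\cdot g_{s+1,c(A)}(B) \]
is non-negative and is a sum of functions of five coordinates. It vanishes on the support of $P^{(s)}$, where $\ell(B)=s-1$ has been excluded. So it also vanishes on the support of $Q^{(s)}$. On both supports, $\ell(A)=s$ therefore implies $\ell(B)=s+1$, which determines $b_3$ from the other five coordinates. Comparing the marginals of those five shows that $P^{(s)}=Q^{(s)}$ on $\{\ell(A)=s\}$.

The function $\one_{\ell(B)=s}\cdot g_{s+1,1-c(B)}(A)$ handles $\{\ell(B)=s\}$ in the same way, and this completes the step. Finally $P^{(T-1)}=0$, and $Q^{(T-1)}$ has the same total mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Claim~\ref{claim:maxent} and Lemma~\ref{lem:unique}, $P$ is a limit of fields of order five. Let $j=\lfloor r/5\rfloor$. Replace each of the six coordinates by a block of nodes, uniform subject to summing to that coordinate modulo $T$. Give five blocks size $j$, and give the last one size $r-4j\ge j$. There are now $n=r+j=\lfloor 6r/5\rfloor$ nodes. Any five blocks contain at most $r$ nodes, so the new distribution $\widetilde P$ is a limit of fields of order $r$.

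On any $n-1$ nodes, the density of $\widetilde P$ with respect to the uniform distribution is that of the five complete block sums. So Lemma~\ref{lem:near} bounds every mutual information in the theorem by $7/(T-1)$. It also gives $\widetilde P^\otimes\le4^nU$, so the support of $\widetilde P$ has $\widetilde P^\otimes$-probability at most $4^n/T$. Take $T$ large, and then take a field of order $r$ close enough to $\widetilde P$.
\end{proof}

\section{Applications}

\subsection{Testing without Non-Degeneracy}

We use two known testers. For a known $q$ on $m$ points, one can distinguish $p=q$ from $h(p,q)\ge\gamma$ with $O(\sqrt m/\gamma)$ samples \cite[Theorem 1]{DKW}. For fixed $k\ge2$, one can test whether a distribution on $\{1,\dots,K\}^k$ is a product, or $\gamma$-far from every product in total variation, with $O(K^{k/2}/\gamma^2)$ samples \cite{DK}.

\begin{theorem}\label{thm:test}
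Let $P$ be an unknown field of order $r$ with at most $K$ states per node, and let $k=\max(r,2r-4)$. Each of the following can be done with success probability $2/3$, where the implied constants depend only on $r$.
\begin{itemize}\itemsep0pt
\item[(a)] Given a product $\mu$, distinguish $P=\mu$ from $\TV(P,\mu)\ge\epsilon$ with $n^{O(1)}K^{k/2}/\epsilon^2$ samples.
\item[(b)] Distinguish $P=P^\otimes$ from $\TV(P,P^\otimes)\ge\epsilon$ with $n^{O(1)}K^{k/2}/\epsilon^4$ samples.
\item[(c)] If all degrees are at most $D$, where $D\ge2$, distinguish $P=P^\otimes$ from $\max_u\TV(P,P_u\otimes P_{\sim u})\ge\epsilon$ with $D^{O(1)}K^{r-1}\epsilon^{-4}\log n$ samples.
\end{itemize}
\end{theorem}
\begin{proof}
In the far case of (a), Theorem~\ref{thm:global} gives a set $J$ of at most $k$ nodes with $h(P_J,\mu_J)\ge\epsilon^2/n^{O(1)}$. Run the first tester on every such set. Use the same samples for all sets, and take the majority of $O(\log n)$ repetitions.

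In the far case of (b), some $J$ has $\TV(P_J,P_J^\otimes)\ge h(P_J,P_J^\otimes)/2\ge\epsilon^2/n^{O(1)}$. The distance from $P_J$ to any product is at least $\TV(P_J,P_J^\otimes)/(|J|+1)$, so we can use the second tester in the same way. Part (c) is the same argument with Theorem~\ref{thm:local}.
\end{proof}

Every positive distribution on $r$ nodes is a field of order $r$. So Paninski's lower bound \cite{Paninski} shows that (a) requires $\Omega(K^{r/2}/\epsilon^2)$ samples, and the corresponding lower bound for independence \cite{DK} shows that (b) requires $\Omega(K^{r/2})$. For $r\le4$, the dependence on $K$ in (a) and (b) and the dependence on $\epsilon$ in (a) are therefore optimal.

\subsection{Realizing Almost Independent Marginals}

An almost $r$-wise uniform distribution on bits can be changed slightly so that its marginals become exactly uniform \cite{AGM,OZ}. Our results address a different question, in which the marginals may not change at all and the whole distribution is to be made almost independent.

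\begin{corollary}\label{cor:marg}
Let $r\le4$. For every distribution $Q$ and every product $\mu$ on a finite product space, there is a distribution $Q'$ with the same $r$-wise marginals as $Q$ such that
\[ h(Q',\mu)\le n^C\sum_{|J|\le r}h(Q_J,\mu_J). \]
For $r=5$ and $n=6$, the sum can be arbitrarily small while every such $Q'$ has $\TV(Q',\mu)$ arbitrarily close to one.
\end{corollary}
\begin{proof}
Take $Q'$ from Claim~\ref{claim:maxent} and apply Theorem~\ref{thm:global}. The second statement follows from Lemmas~\ref{lem:near} and~\ref{lem:unique} with $\mu=U$.
\end{proof}

\end{document}
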